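# The Cost of Removing Degeneracy from Multi-Parametric Quadratic Programs with Independent Active Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Combinatorial methods for multi-parametric quadratic programming (mpQP) are efficient on non-degenerate problems, but can fall back on exhaustive search when strict complementarity fails. A small perturbation of the data removes this degeneracy at the cost of creating new critical regions. This paper determines that cost, up to a constant factor in the exponent, for strictly convex problems that are feasible and have linearly independent active constraints at every parameter. Suppose there are $q$ constraints and $n$ parameters, $2\le n\le q/2$, and the active constraints have condition number at most $\kappa$. Then, in the worst case, the best small perturbation multiplies the number of critical regions by $2^{\Theta(\min\{q,\;n\log(\kappa q/n)\})}$. A random perturbation of the right-hand side achieves the upper bound, and the lower bound holds even if all the data may be perturbed. In particular, there are two-parameter problems with four critical regions such that every sufficiently close non-degenerate problem has $2^{\Omega(q)}$ of them.**

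## I. INTRODUCTION

Explicit model predictive control (MPC) rests on the fact that the optimizer of a strictly convex mpQP is affine on each of finitely many polyhedral critical regions (CRs) [1]. Combinatorial methods find these regions by testing candidate active sets with linear programs (LPs) [2]. In a non-degenerate problem, the active sets of adjacent CRs differ in one constraint [3]. Ahmadi-Moshkenani, Johansen and Olaru [4] use this fact to explore the combinatorial tree downward and upward, which takes at most $q$ LPs per region once a first region is known.

They also show that adjacent active sets can differ in many constraints only if strict complementarity slackness (SCS) fails. Phase III of their algorithm handles this case by testing the subsets of all constraints involved, which can take about $2^q$ LPs. The later method of Arnström and Axehill [5] needs no such phase. However, it visits every optimal set with independent constraints, including those with lower-dimensional regions, and there can be $2^q$ of these.

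The natural improvement is to perturb the problem so that Phase III is never entered. Lexicographic perturbation is used to remove degeneracy in [6], [7]. Columbano, Fukuda and Jones [7] obtain a running time linear in the number of regions of the *perturbed* problem, and point out that this number may exceed the original one. The value of the approach therefore depends on how many regions the best perturbation must create.

Related questions have been studied in other settings. Avis, Bremner and Seidel [8] showed that perturbation can be very costly in convex hull computations. The closest lower bound is due to Black and Xue [9]. They construct a polytope with $q$ facets and a cost direction for which every non-parallel cost offset gives a one-parameter LP with $2^{\Omega(\sqrt q)}$ solutions. These results concern linear programs, and do not cover quadratic programs whose active constraints stay independent. The long quadratic solution paths of [10], [11] are already long before any perturbation. On the positive side, random perturbations are known to give short paths for the lasso [12] and for well-conditioned LPs [13]. Those bounds concern one parameter and do not compare the perturbed solution with the original one.

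This paper gives upper and lower bounds that match, up to a constant factor in the exponent, in the number of parameters, the number of constraints and the condition number simultaneously. They apply to problems that are feasible and satisfy the linear independence constraint qualification (LICQ) at every parameter, such as MPC with input bounds only.

Section II introduces the setting and states the main theorem. The upper bound is proved in Section III and the lower bounds in Section IV. Section V concludes the paper, and one geometric construction is left to the Appendix.

## II. DEGENERACY AND PERTURBATION IN MULTI-PARAMETRIC QUADRATIC PROGRAMMING

Let $P=(H,G,S,W)$ denote the problem

$$\min_z\ \tfrac12 z^THz\quad\text{s.t.}\quad Gz\le Sx+W, \tag{1}$$

where $H\succ0$, $x\in\mathbb R^n$, and the constraints are indexed by $\mathcal Q=\{1,\dots,q\}$. With $M=GH^{-1}G^T$ and $z=-H^{-1}G^T\lambda$, the optimality conditions are

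$$s=W+Sx+M\lambda,\qquad \lambda\ge0,\quad s\ge0,\quad \lambda^Ts=0. \tag{2}$$

The active set at $x$ is $\{i: s_i(x)=0\}$. Index sets used as subscripts select rows. Norms are Euclidean unless stated otherwise, and logarithms are to base 2.

**Assumption 1.** For every $x\in\mathbb R^n$, problem (1) is feasible and the rows of $G$ in the active set are linearly independent.

Under Assumption 1 the solution of (2) is unique. We encode it by $y=s-\lambda$, so that $\lambda=y_-:=\max\{-y,0\}$. For $\mathcal A\subseteq\mathcal Q$, let $O_{\mathcal A}$ be the closed orthant $\{y: y_{\mathcal A}\le0,\ y_{\mathcal Q\setminus\mathcal A}\ge0\}$.

**Definition 1. Critical regions:** The critical region of $\mathcal A$ is $CR_{\mathcal A}=\{x: y(x)\in O_{\mathcal A}\}$. The set $\mathcal A$ is *optimal* if $CR_{\mathcal A}\neq\emptyset$. The number of distinct full-dimensional critical regions is $N(P)$. These regions cover $\mathbb R^n$.

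**Definition 2. Non-degeneracy:** A problem satisfying Assumption 1 is *non-degenerate* if, for every optimal $\mathcal A$, some $y(x)$ lies in the interior of $O_{\mathcal A}$.

This is the condition that the test LP of [2], [4] never reports a failure of SCS. For a non-degenerate problem, $N(P)$ equals the number of optimal sets.

**Definition 3. Condition number:** $\kappa(P)$ is the ratio of the largest to the smallest number among the eigenvalues of all principal submatrices $M_{\mathcal{AA}}$ with $\mathcal A\ne\emptyset$ optimal. It is 1 if there is no such set. If $M\succ0$, then $\kappa(P)$ is at most the condition number of $M$.

**Definition 4. Cost of removing degeneracy:** $N^*(P)$ is the lower limit of $N(P')$ as $P'\to P$ through non-degenerate problems of the same dimensions. All of $H,G,S,W$ may vary. $\Gamma(n,q,\kappa)$ is the supremum of $N^*(P)/N(P)$ over the problems that satisfy Assumption 1 and have $n$ parameters, $q$ constraints and $\kappa(P)\le\kappa$.

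**Theorem 1 (Cost of removing degeneracy):** *There is an absolute constant $c>0$ such that, for all $2\le n\le q/2$ and $\kappa\ge1$,*

$$c\,\min\Big\{q,\ n\log\frac{\kappa q}{n}\Big\}\ \le\ \log\Gamma(n,q,\kappa)\ \le\ 8\min\Big\{q,\ n\log\frac{\kappa q}{n}\Big\}.$$

The proof is completed at the end of Section IV. It uses two standard facts [1].

First, the optimizer of (1) is a continuous piecewise affine function of the right-hand side, on the convex set of feasible right-hand sides. It is therefore Lipschitz.

Second, suppose $G_{\mathcal B}$ has independent rows, and let $D_{\mathcal B}$ be the diagonal 0/1 matrix that selects $\mathcal B$. Imposing $s_{\mathcal B}=0$ and $\lambda_{\mathcal Q\setminus\mathcal B}=0$ in the first equation of (2) gives

$$y^{\mathcal B}=W+Sx+(I-M)D_{\mathcal B}\,y^{\mathcal B}. \tag{3}$$

This determines $y^{\mathcal B}$ as an invertible linear function of $W+Sx$, and $CR_{\mathcal B}=\{x:y^{\mathcal B}(x)\in O_{\mathcal B}\}$. We write $Y^{\mathcal B}$ for the Jacobian of $y^{\mathcal B}$ with respect to $x$. It does not depend on $W$.

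## III. UPPER BOUND BY RANDOM PERTURBATION

**Theorem 2 (Random right-hand side):** *Let $P$ satisfy Assumption 1, with $1\le n\le q$ and $\kappa(P)\le\kappa$. Let $P_\delta$ be obtained by replacing $W$ with $W+\delta w$, where $w$ is uniform on $[0,1]^q$. For every sufficiently small $\delta>0$, the problem $P_\delta$ is almost surely non-degenerate, and*

$$\mathbb E\,N(P_\delta)\le\big(31\,\kappa^2(q/n)^{5/2}\big)^n\,N(P).$$

The proof counts the vertices of the perturbed partition. It reveals the noise in the constraints that define a vertex last, a familiar device in smoothed analysis [14]. The main step is to bound the resulting density of vertices by a function of the *unperturbed* solution.

*Proof:* The problem depends on $x$ only through $Sx$, and the bound increases with $n$ for $n\le q$. We may therefore assume $\operatorname{rank}S=n$. (If $S=0$ there is one region, and only the non-degeneracy argument below is needed.) Scale $H$ so that the eigenvalues in Definition 3 lie in $[1/\kappa,1]$. Write $y^\circ,s^\circ$ for the solution of $P$ and $y$ for that of $P_\delta$. Since $w\ge0$, the problem $P_\delta$ is feasible for every $x$.

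*Step 1: localization.* Let $C=CR_{\mathcal A}$ be a full-dimensional region of $P$. Take any $x\in C$ and any $w\in[0,1]^q$. Let $\mathcal T$ be the union of $\mathcal A$ and the active set of $P_\delta$ at $x$. By the Lipschitz property, $\sum_{j\in\mathcal T}s^\circ_j(x)=O(\delta)$, uniformly in $x$ and $w$.

The minimum of this sum over $C$ is the value of an LP, and it is attained. There are finitely many pairs $(C,\mathcal T)$, so for small $\delta$ the minimum must be zero. Hence $\mathcal T$ is contained in an active set of $P$. It follows that $P_\delta$ satisfies Assumption 1, and that $L=I-M_{\mathcal{TT}}$ has norm at most $1-1/\kappa$.

Both multiplier vectors vanish outside $\mathcal T$. Subtracting the two instances of (2) gives

$$y_{\mathcal T}-y^\circ_{\mathcal T}=\delta w_{\mathcal T}-L\big((y_{\mathcal T})_--(y^\circ_{\mathcal T})_-\big).$$

Consequently,

$$\|y_{\mathcal T}(x)-y_{\mathcal T}^\circ(x)\|\le\rho:=\kappa\delta\sqrt q. \tag{4}$$

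*Step 2: a bound on Jacobians.* In the situation of Step 1, suppose that $y(x)\in O_{\mathcal B}$ and $y_{\mathcal I}(x)=0$, where $|\mathcal I|=n$. Put $Y=Y^{\mathcal A}$ and $\mathcal J=\mathcal I\cup(\mathcal A\,\triangle\,\mathcal B)\subseteq\mathcal T$. Differentiating (3), with the diagonal matrices restricted to $\mathcal T$, we obtain

$$(I-LD_{\mathcal B})(Y^{\mathcal B}_{\mathcal T}-Y_{\mathcal T})=L(D_{\mathcal B}-D_{\mathcal A})Y_{\mathcal T}.$$

Thus $\|(Y_{\mathcal T}^{\mathcal B}-Y_{\mathcal T})\xi\|\le(\kappa-1)\|Y_{\mathcal J}\xi\|$ for all $\xi\in\mathbb R^n$. Hence $\|Y^{\mathcal B}_{\mathcal I}\xi\|\le\kappa\|Y_{\mathcal J}\xi\|$, which implies

$$(\det Y_{\mathcal I}^{\mathcal B})^2\le\kappa^{2n}\det(Y_{\mathcal J}^TY_{\mathcal J}).$$

For $j\in\mathcal J$ we have $y_j(x)y^\circ_j(x)\le0$, so (4) gives $\|y^\circ_{\mathcal J}(x)\|\le\rho$. The Cauchy–Binet formula now yields

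$$|\det Y_{\mathcal I}^{\mathcal B}|\le\varphi_C(x):=\kappa^n\sum_{|\mathcal F|=n}|\det Y_{\mathcal F}|\;\mathbb 1\big[\|y^\circ_{\mathcal F}(x)\|\le\rho\big]. \tag{5}$$

The function $\varphi_C$ does not depend on $w$, $\mathcal B$ or $\mathcal I$. Let $\omega_n$ be the volume of the unit ball in $\mathbb R^n$. Since $y^\circ_{\mathcal F}$ maps $C$ into one orthant, a change of variables in each nonzero term gives

$$\int_C\varphi_C\,dx\le\kappa^n\binom qn\omega_n(\rho/2)^n. \tag{6}$$

*Step 3: non-degeneracy.* For each $\mathcal B$ with independent rows, the constant term of $y^{\mathcal B}$ is an invertible affine function of $w$. Almost surely, therefore, any components of $y^{\mathcal B}$ that have a common zero have linearly independent gradients. From any point of $CR_{\mathcal B}$ one can then move so as to make all its inequalities strict. So $P_\delta$ is non-degenerate.

Call $x$ a *vertex* if exactly $n$ components of $y(x)$ vanish. Each $Y^{\mathcal B}$ has rank $n$, so each nonempty region contains a vertex. A vertex belongs to $2^n$ regions. Hence $N(P_\delta)$ is at most $2^n$ times the number of vertices.

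*Step 4: counting vertices.* Almost surely, a vertex is determined by its zero set $\mathcal I$ and the support $\mathcal B$ of its multiplier, and $Y^{\mathcal B}_{\mathcal I}$ is nonsingular.

Fix $\mathcal I$ and condition on $w_{\mathcal Q\setminus\mathcal I}$. Let $\mathcal B$ be disjoint from $\mathcal I$, with independent rows. The components of $y^{\mathcal B}$ outside $\mathcal I$ do not depend on $w_{\mathcal I}$. The others have the form $y_{\mathcal I}^{\mathcal B}(x)=f^{\mathcal B}(x)+\delta w_{\mathcal I}$, where $f^{\mathcal B}$ is affine.

Let $\Omega_{\mathcal B}$ be the set of $x$ at which $-f^{\mathcal B}(x)\in[0,\delta]^n$ and the components outside $\mathcal I$ have strictly the signs prescribed by $O_{\mathcal B}$. These sets are pairwise disjoint, because on $\Omega_{\mathcal B}$ the problem with the constraints $\mathcal I$ deleted has active set exactly $\mathcal B$. The conditional probability that $(\mathcal I,\mathcal B)$ gives a vertex is at most

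$$\delta^{-n}\int_{\Omega_{\mathcal B}}|\det Y^{\mathcal B}_{\mathcal I}|\,dx.$$

Every $x\in\Omega_{\mathcal B}$ satisfies the hypotheses of Step 2 for the admissible choice $w_{\mathcal I}=-f^{\mathcal B}(x)/\delta$. So (5) bounds the integrand. Summing over $\mathcal B$ and $\mathcal I$ and using (6), we get

$$\mathbb E\,N(P_\delta)\le N(P)\binom qn^2\omega_n\,(\kappa^2\sqrt q)^n.$$

The theorem follows from $\binom qn\le(eq/n)^n$, $\omega_n\le(2\pi e/n)^{n/2}$ and $e^2\sqrt{2\pi e}<31$. ■

**Remark 1.** Start the downward-upward exploration of $P_\delta$ from the optimal set at any one parameter. It then solves at most $qN(P_\delta)$ further LPs and never needs Phase III. For fixed $n$, the expected number of LPs is $N(P)$ times a polynomial in $q$ and $\kappa$.

For small $\delta$ the output also gives the exact solution of $P$. To see this, fix a generic point in each full-dimensional region of $P$. By (3) and finiteness, any set that is optimal for $P_\delta$ at one of these points is optimal for $P$ there.

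## IV. LOWER BOUNDS FOR PERTURBATIONS OF ALL THE DATA

All examples in this section have $G=I$ and $H=M^{-1}$ with $M\succ0$, so they satisfy Assumption 1.

Let $\Psi(b)$ be the vector $y$ that solves (2) when $W+Sx$ is replaced by $b$. The map $\Psi$ is positively homogeneous. It is also Lipschitz, because two solutions satisfy $(\lambda-\tilde\lambda)^T(s-\tilde s)\le0$, and hence $\|\lambda-\tilde\lambda\|\le\|M^{-1}\|\,\|b-\tilde b\|$.

The solution of a nearby problem $P'$ can be written in terms of the unperturbed map $\Psi$ as

$$y'(x)=\Psi\big(Sx+e(x)\big),\qquad e(x)=W'+(S'-S)x+(M'-M)\lambda'(x). \tag{7}$$

The Lipschitz constant of $e$ tends to zero as $(H',G',S')\to(H,G,S)$, uniformly in $W'$. We bound from below the number of closed orthants met by any map of the form (7) with small Lipschitz constant. This is the number of optimal sets of $P'$, and it equals $N(P')$ when $P'$ is non-degenerate.

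The first example accounts for the factor $q/n$ in Theorem 1.

**Theorem 3 (Perfectly conditioned problems):** *For $n\le q$ there is a problem $P$ with $\kappa(P)=1$ and $N(P)=2^n$ such that every sufficiently close problem has at least $(\lfloor q/n\rfloor+1)^n$ optimal sets.*

*Proof:* Split $\mathcal Q$ into $n$ groups, each of size at least $\lfloor q/n\rfloor$. Take $H=I$ and the constraints $z_i\le x_j$ for $i$ in group $j$. The full-dimensional regions are the orthants of $\mathbb R^n$, and (7) reads $y'_i(x)=x_j+e_i(x)$.

Choose any $k_1,\dots,k_n\in\{1,\dots,\lfloor q/n\rfloor\}$. Let $F_j(x)$ be the $k_j$-th smallest of the numbers $e_i(x)$ in group $j$. For $P'$ close to $P$, the map $-F$ is a contraction in the maximum norm. At its fixed point, the $k_j$-th smallest entry of $y'$ in group $j$ is zero for every $j$.

An optimal set can thus be chosen with either $k_j-1$ or $k_j$ elements in group $j$, independently for each $j$. So every vector of group counts in $\{0,\dots,\lfloor q/n\rfloor\}^n$ occurs. ■

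In this example every subset of $\mathcal Q$ is optimal at $x=0$. Without perturbation, a method that lists all optimal sets therefore visits $2^q$ sets.

The next theorem accounts for the factor $\kappa$.

**Theorem 4 (Ill-conditioned problems):** *There are constants $k_0$ and $C_0$ with the following property. For all integers $k\ge k_0$ and $\nu\ge1$ there is a problem $P$ with $2\nu$ parameters, $(8k+6)\nu$ constraints, $\kappa(P)\le2^{C_0k}$ and $N(P)=4^\nu$. Every problem with $(H',G',S')$ sufficiently close to $(H,G,S)$, and with arbitrary $W'$, has at least $2^{k\nu/3}$ optimal sets.*

The construction uses two blocks of constraints, each built from a simplex. A block produces exponentially many regions when it is displaced appreciably in one half of its coordinates. The two blocks respond to complementary halves, and their coupling lets each detect displacements of the other.

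Three lemmas make this precise. Throughout, $d=2k+1$ and $K=\lceil2^{k/3}\rceil$.

**Lemma 1.** *For all large $k$ there is a simplex $\Sigma\subset\mathbb R^{2d}$, with Euclidean projection $\pi$, that has the following properties.*

*a) $\Sigma$ contains a ball of radius $2^{-O(k)}$ and lies in a ball of radius $2^{O(k)}$, both centred at the origin.*

*b) Let $p\ne0$, and suppose that one of its first $d$ entries has modulus at least $\|p\|_\infty/6$. Then there are $0<\tau_1<\dots<\tau_K$ such that, for all $i\ne j$,*

$$\pi\Big(\frac{\tau_i+\tau_j}2\,p\Big)\ne\frac{\pi(\tau_ip)+\pi(\tau_jp)}2. \tag{8}$$

*Proof:* See the Appendix.

Let the columns of $V_1$ be the $2d+1=4k+3$ vertices of $\Sigma$. Let $V_2$ be $V_1$ with its first $d$ and last $d$ rows exchanged. With $\mathbf 1$ the all-ones vector, define

$$M_0=\begin{bmatrix}\mathbf{11}^T+2V_1^TV_1&V_1^TV_2\\ V_2^TV_1&\mathbf{11}^T+2V_2^TV_2\end{bmatrix},\qquad S_0=\begin{bmatrix}\mathbf 1&0\\0&\mathbf 1\end{bmatrix}.$$

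For the blocks $l=1,2$, introduce new coordinates by

$$\mu_l=\mathbf 1^T\lambda_l,\qquad u_l=V_l\lambda_l,\qquad s_l=\sigma_l\mathbf 1+V_l^Tg_l.$$

The map $\lambda_l\mapsto(\mu_l,u_l)$ is invertible, and its inverse sends $(1,u)$ to the barycentric coordinates of $u$. By Lemma 1a, the map and its inverse both have norm $2^{O(k)}$. Moreover, $\lambda^TM_0\lambda$ lies between one and three times $\sum_l(\mu_l^2+\|u_l\|^2)$. Hence $M_0\succ0$, with condition number at most $2^{C_0k}$ for some constant $C_0$.

Let $\beta>0$ be the vector of barycentric coordinates of the origin. For $W=0$, the solution of (2) is

$$\lambda_l=\max\{-x_l,0\}\,\beta,\qquad s_l=\max\{x_l,0\}\,\mathbf 1.$$

So the full-dimensional regions are the four quadrants.

Say that two vectors *conflict* if some coordinate is positive in one and negative in the other. Equivalently, they lie in no common closed orthant.

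**Lemma 2.** *For every $W\notin\operatorname{range}S_0$, system (2) with data $(M_0,S_0,W)$ has $K$ parameter values at which the vectors $y$ conflict pairwise.*

*Proof:* After a translation of $x$ we may write $W_l=V_l^Tb_l$, with $b=(b_1,b_2)\neq0$. The linear equations in (2) become

$$\sigma_l=x_l+\mu_l,\qquad g_1=2u_1+u_2+b_1,\qquad g_2=u_1+2u_2+b_2. \tag{9}$$

Consider two states of block 2. In each, (9) gives $g_1=\chi(u_1-p)$ for a constant $\chi>0$ and a vector $p$:

- If $\lambda_2=0$, then $\chi=2$ and $\chi p=-b_1$.
- If $s_2=0$, then $\chi=3/2$ and $\chi p=-(b_1-b_2/2)$.

Scale so that $\|b\|_\infty=1$, and choose $h$ with $\max\{|b_{1,h}|,|b_{2,h}|\}=1$. The construction is invariant under exchanging the two blocks together with the two halves of $\mathbb R^{2d}$. So we may assume $h\le d$.

At least one of $|b_{1,h}|$ and $|b_{1,h}-b_{2,h}/2|$ is at least $1/4$, while $\|\chi p\|_\infty\le3/2$ in both states. Hence in one of the two states $p$ satisfies the hypothesis of Lemma 1b. Fix that state.

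Suppose $\mu_1=1/\tau>0$. The condition $\lambda_1\ge0$ says that $\tau u_1\in\Sigma$. The conditions $s_1\ge0$ and $\lambda_1^Ts_1=0$ say that $\tau u_1$ minimizes $\langle g_1,\cdot\rangle$ over $\Sigma$, with value $-\sigma_1$. Since $g_1$ is a positive multiple of $\tau u_1-\tau p$, these conditions together are equivalent to

$$\tau u_1=\pi(\tau p),\qquad \sigma_1=-\langle g_1,\tau u_1\rangle. \tag{10}$$

Every $\tau>0$ occurs in this way. Define $u_1$ and $\sigma_1$ by (10), and put $x_1=\sigma_1-1/\tau$. In the first state, take $x_2$ large, so that $s_2\ge0$. In the second, put $u_2=-(u_1+b_2)/2$ and take $\mu_2=-x_2$ large. Then $\lambda_2\ge0$, because $\beta>0$.

Take the solutions that correspond to $\tau_1,\dots,\tau_K$. Suppose the $i$-th and $j$-th do not conflict. Then their convex combination with weights proportional to $\tau_i$ and $\tau_j$ also solves (2), with block 2 in the same state. This combination has

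$$\mu_1=\frac2{\tau_i+\tau_j},\qquad u_1=\frac{\pi(\tau_ip)+\pi(\tau_jp)}{\tau_i+\tau_j}.$$

Now (10) contradicts (8). ■

A perturbation of all the data can couple different copies of this problem and can displace them on very different scales. The next lemma shows that their counts multiply nevertheless. In it, $\Psi_0$ is the solution map of $M_0$, and the norm of a vector made of $\nu$ parts is the largest Euclidean norm of a part.

**Lemma 3.** *For each $\nu\ge0$ there are $\varepsilon_\nu,\rho_\nu>0$ with the following property. If $e=(e_1,\dots,e_\nu)$ is an $\varepsilon_\nu$-Lipschitz function of $x=(x_1,\dots,x_\nu)\in(\mathbb R^2)^\nu$, then the map*

$$x\mapsto\big(\Psi_0(S_0x_j+e_j(x))\big)_{j=1}^\nu$$

*meets at least $K^\nu$ closed orthants on the ball $\|x\|\le\rho_\nu\|e(0)\|$.*

*Proof:* Conflict is an open condition, and the unit sphere of $(\operatorname{range}S_0)^\perp$ is compact. So Lemma 2 gives constants $r,\eta>0$ with the following property. For every $W$ on that sphere there are $K$ points $\xi$ with $\|\xi\|\le r$, such that any two of the vectors $\Psi_0(S_0\xi+W)$ conflict in a coordinate where both have modulus at least $\eta$.

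We use induction on $\nu$, the case $\nu=0$ being trivial. Let $S_0^+$ be the pseudoinverse of $S_0$. Take $\varepsilon_\nu\le\varepsilon_{\nu-1}$ with $\varepsilon_\nu\|S_0^+\|\le1/2$ and $\varepsilon_\nu r\le1$. The contraction $x\mapsto(-S_0^+e_j(x))_j$ has a fixed point $\bar x$ with $\|\bar x\|\le2\|S_0^+\|\,\|e(0)\|$. Each vector $S_0\bar x_j+e_j(\bar x)$ is orthogonal to $\operatorname{range}S_0$ and has norm at most $2\|e(0)\|$.

Move the origin to $\bar x$ and absorb $S_0\bar x_j$ into $e_j$. It then suffices to treat the case in which every $e_j(0)$ is orthogonal to $\operatorname{range}S_0$.

If $e(0)=0$, the value of the map at $x=0$ is zero, which lies in all $2^{(8k+6)\nu}\ge K^\nu$ orthants. Otherwise, by homogeneity and reordering, assume $\|e(0)\|=\|e_1(0)\|=1$.

Fix $x_1$ at one of the $K$ points $\xi$ for $W=e_1(0)$. As a function of the remaining variables, $(e_2,\dots,e_\nu)$ has norm at most 2 at the origin. By induction, the last $\nu-1$ parts of the map meet $K^{\nu-1}$ orthants at points with $\|x\|\le r':=\max\{r,2\rho_{\nu-1}\}$.

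At all these points $\|e_1(x)-e_1(0)\|\le\varepsilon_\nu r'$. If $\varepsilon_\nu$ is small enough, the first part therefore stays within $\eta/2$ of $\Psi_0(S_0\xi+e_1(0))$. So the orthants obtained from different points $\xi$ are different, which gives $K^\nu$ in total. In the original coordinates, $\rho_\nu=2\|S_0^+\|+2r'$ suffices. ■

*Proof (Theorem 4):* Let $M$ and $S$ be block diagonal, with $\nu$ copies of $M_0$ and $S_0$, and let $W=0$. The full-dimensional regions are the $4^\nu$ orthants of the parameter space, and $\kappa(P)\le2^{C_0k}$. Apply Lemma 3 to (7). ■

*Proof (Theorem 1):* We have $N^*(P)\le2^q$. Since $\kappa q/n\ge2$, we also have $\log(31\kappa^2(q/n)^{5/2})\le8\log(\kappa q/n)$. So Theorem 2 gives the upper bound.

For $t\ge2$ we have $(\lfloor t\rfloor+1)/2\ge t^{1/3}$. So Theorem 3 gives

$$\log\Gamma\ge\tfrac13\,n\log(q/n). \tag{11}$$

Next let $k=\lfloor\min\{q/(7n),(\log\kappa)/C_0\}\rfloor$ and $\nu=\lfloor n/2\rfloor$, and suppose $k\ge\max\{k_0,12\}$. The problem of Theorem 4 has at most $n$ parameters and at most $q$ constraints. Pad it with an unused parameter if $n$ is odd. Pad it also with decoupled constraints $z_i\le1$, choosing $M_{ii}$ equal to an eigenvalue of $M_0$.

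The padding changes neither $N(P)$ nor the bound on $\kappa(P)$. Lemma 3 still applies to the original rows of (7), with the unused parameter set to zero. Hence

$$\log\Gamma\ge\nu(k/3-2)\ge nk/18. \tag{12}$$

Put $\theta=\min\{q/n,\log\kappa\}$. If $\theta$ exceeds a suitable absolute constant, (12) gives $\log\Gamma=\Omega(n\theta)$. Otherwise (11) gives the same conclusion. The lower bound follows from this, from (11), and from $\min\{q/n,\log(\kappa q/n)\}\le\theta+\log(q/n)$. ■

**Remark 2.** For $\nu=1$, Theorem 4 gives a problem with four regions and $N^*(P)=2^{\Omega(q)}$. Every nearby problem, degenerate or not, has $2^{\Omega(q)}$ optimal sets. So the methods of [2], [5] take exponential time on all of them, and the method of [4] does so on all the non-degenerate ones. The theorem also covers the lexicographic perturbation of [7], for every ordering of the constraints.

## V. CONCLUSION

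For problems that are feasible and satisfy LICQ at every parameter, the exhaustive treatment of SCS violations in combinatorial mpQP can be replaced by a random perturbation of the right-hand side. The expected number of regions then grows by a factor of at most $(\kappa q/n)^{O(n)}$. For $2\le n\le q/2$, no small perturbation of the data does better in the worst case, apart from the constant in the exponent and the trivial limit $2^q$.

The exact constant in the exponent is not determined here, and the upper bound does not cover failures of LICQ. The lower bounds apply to perturbation and to methods that list all optimal sets. They do not restrict algorithms that cross a degenerate facet directly.

## APPENDIX
## CONSTRUCTION OF THE SIMPLEX IN LEMMA 1

Write the points of $\mathbb R^{2d}$ as $(a,v,\theta,\alpha)\in\mathbb R^d\times\mathbb R\times\mathbb R^k\times\mathbb R^k$. Define

$$\gamma(a)=\max\Big\{a_1,\dots,a_d,-\sum_ia_i\Big\},\qquad \Pi=\{(a,v,\theta,\alpha):\ v\ge\gamma(a)^2,\ \theta=0\}.$$

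The function $\gamma$ is convex, positively homogeneous and $\sqrt d$-Lipschitz. It equals 1 at the coordinate unit vectors and their negatives, and $\|a\|_1\le3d\,\gamma(a)$.

Put $\tau_*=(400d^2)^4$ and $R=2d\tau_*$. The notation $O^*(\cdot)$ hides factors that are polynomial in $k$ and independent of $p$.

We approximate the curved convex set $\Pi$ by a simplex. The repeated folding used for this is the device of Ben-Tal and Nemirovski [15], applied to the parabola as in Yarotsky [16].

*Step 1: a simplex.* Let $c_j=R2^{-j}$. In the $2d$ variables $(a,t_0,\dots,t_k,\alpha_1,\dots,\alpha_k)$, define $\Delta$ by

$$\gamma(a)\le t_0,\qquad |t_{j-1}-c_j+\alpha_j|\le t_j\quad(1\le j\le k),\qquad t_k-\sum_{j=1}^k2^{j-1-k}\alpha_j\le c_k.$$

These are $2d+1$ linear inequalities. The slacks of the first $2d$ form an affine coordinate system. Indeed, the first $d+1$ slacks have mean $t_0$ and determine $a$. The slacks $s_j^\pm=t_j\pm(t_{j-1}-c_j+\alpha_j)$ then determine $t_j$ and $\alpha_j$.

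By telescoping, the last inequality is equivalent to

$$t_0+\sum_{j=1}^k2^{j-2}(s_j^++3s_j^-)\le(1+k/2)R.$$

Every slack has a positive coefficient here. Hence $\Delta$ is a simplex, and its points have norm $O^*(1)$.

Let $\zeta=4^{-k}$, and let $\xi^\circ$ be the point with

$$a=0,\qquad\alpha=0,\qquad t_0=(k+1)\zeta,\qquad t_j=c_j-(k+1-j)\zeta\quad(j\ge1).$$

All slacks at $\xi^\circ$ are at least $\zeta$. So $\Delta$ contains the ball of radius $\varrho=\zeta/(2d)$ about $\xi^\circ$.

*Step 2: the parabola.* Define the affine function $v=c_k^2+\sum_{j=1}^k(2c_jt_{j-1}-c_j^2)$. It satisfies

$$v-t_0^2=(c_k^2-t_k^2)+\sum_{j=1}^k\big(t_j^2-(t_{j-1}-c_j)^2\big). \tag{13}$$

On the section $\Delta_0=\Delta\cap\{\alpha=0\}$, this gives $v\ge\gamma(a)^2$.

Conversely, let $\gamma(a)^2\le v'\le R$. Take $t_0=\sqrt{v'}$ and $t_j=|t_{j-1}-c_j|$. By induction $t_j\in[0,c_j]$, so this is a point of $\Delta_0$. By (13) it has $|v-v'|\le c_k^2=O^*(4^{-k})$.

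By (13) again, $v(\xi^\circ)$ would vanish if $\zeta$ were zero. Hence $v^\circ:=v(\xi^\circ)=O^*(4^{-k})$.

Let $\epsilon=16^{-k}$, and let $\Sigma$ be the image of $\Delta$ under

$$(a,t,\alpha)\mapsto\big(a,\ v-v^\circ,\ \epsilon(t_j-t_j^\circ)_{j=1}^k,\ \alpha/\epsilon\big).$$

This map sends $\xi^\circ$ to the origin. It is invertible, because $t_0$ has coefficient $R$ in $v$. Its linear part and the inverse of that part have norm $2^{O(k)}$. This proves Lemma 1a.

*Step 3: comparison of the projections.* We claim that every point of norm at most $R$ in either of $\Sigma$ and $\Pi$ is within $O^*(4^{-k})$ of the other set. Put $\eta=\epsilon R/\varrho=O^*(4^{-k})$.

A point of $\Sigma$ of norm at most $R$ comes from some $\xi\in\Delta$ whose $\alpha$-part has norm at most $\epsilon R$. Let $\xi'$ be $\xi^\circ$ with its $\alpha$-part replaced by $-\alpha/\eta$. Then $\xi'\in\Delta$, and $(\xi+\eta\xi')/(1+\eta)\in\Delta_0$. The values of $(a,v)$ at this point differ from those at $\xi$ by $O^*(\eta)$. The $\theta$-part of any point of $\Sigma$ is $O^*(\epsilon)$. This proves one direction.

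For a point $(a,v',0,\alpha')\in\Pi$ of norm at most $R$, take $\xi\in\Delta_0$ as in Step 2. Let $\xi'\in\Delta$ be $\xi^\circ$ with its $\alpha$-part replaced by $\epsilon\alpha'/\eta$. The image of $(1-\eta)\xi+\eta\xi'$ has last part exactly $\alpha'$, and it is within $O^*(4^{-k})$ of the given point. This proves the claim.

Now let $\|z\|\le R$, and let $z_1$ and $z_2$ be its projections onto $\Sigma$ and $\Pi$. Both sets contain the origin, so $\|z_i\|\le R$ and $\|z-z_i\|\le R$. The projection inequalities give

$$\langle z-z_1,z_2-z_1\rangle\le R\operatorname{dist}(z_2,\Sigma),\qquad\langle z-z_2,z_1-z_2\rangle\le R\operatorname{dist}(z_1,\Pi).$$

Adding them and taking the square root, we obtain

$$\|z_1-z_2\|=O^*(2^{-k}). \tag{14}$$

*Step 4: motion along the curved boundary.* Scale $p$ so that $\|p\|_\infty=1$. By hypothesis $|p_h|\ge1/6$ for some $h\le d$, so $\gamma(p_a)\ge1/(18d)$. Let $a(\tau)$ and $v(\tau)$ be the first two parts of the projection of $\tau p$ onto $\Pi$. Put

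$$f(\tau)=\gamma(a(\tau)),\qquad\tau_0=\max\{p_v,0\}/\gamma(p_a)^2<\tau_*.$$

For $\tau\ge\tau_0$, the point $\tau(p_a,p_v)$ is not interior to $\{v\ge\gamma(a)^2\}$. Hence $v(\tau)=f(\tau)^2$. Moreover $f(\tau_0)\le18d$, and $f(\tau_0)=0$ if $p_v<0$.

For $t>0$, compare the projection at $\tau_*$ with the point that has $v=t^2$, $a_h=t\operatorname{sign}p_h$, and all other $a_i=0$. Writing $f_*=f(\tau_*)$, we get

$$3df_*+p_vf_*^2\ \ge\ \frac t6+p_vt^2-\frac{t^2+t^4}{2\tau_*}.$$

If $p_v\ge0$, the choice $t=400d^2$ shows that $f_*>19d$. If $p_v<0$, the choice $t=1/12$ gives $3df_*\ge1/150$. In both cases $f_*-f(\tau_0)\ge1/(450d)$.

By continuity there are $\tau_1<\dots<\tau_K$ in $(\tau_0,\tau_*]$ such that the values $f_i=f(\tau_i)$ differ pairwise by at least $1/(450dK)$.

Suppose that equality held in (8), and put $\tau=(\tau_i+\tau_j)/2$. By (14) and the convexity of $\gamma$,

$$v(\tau)\ge\frac{f_i^2+f_j^2}2-O^*(2^{-k}),\qquad f(\tau)\le\frac{f_i+f_j}2+O^*(2^{-k}).$$

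Since $v(\tau)=f(\tau)^2$, it follows that $(f_i-f_j)^2=O^*(2^{-k})$. For large $k$ this contradicts $(f_i-f_j)^2\ge(450dK)^{-2}$, because $K^2=O(2^{2k/3})$. This proves Lemma 1b. ■
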